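\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prb}[thm]{Problem}
\newtheorem{asm}[thm]{Assumptions}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\wid}{wid}

\title{Sampling Mixtures of Congruent Log-Concave Distributions:\\
Tempering with Polylogarithmic Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many sampling problems, the only access to the target is an oracle for its
unnormalized density. Ge, Lee and Risteski showed that simulated tempering
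handles a basic multimodal case: a mixture of translates of one smooth, strongly
log-concave density. Their running time is polynomial in the condition number of
that density, and so are the later refinements of it.

We give an algorithm whose running time is polylogarithmic in the condition
number. It needs neither smoothness nor strong convexity, and the components may
be rotated as well as translated. For $m$ congruent copies of an arbitrary
positive log-concave density on $\R^d$, it reaches total variation error $\ep$
in time $\poly(d,m,\log H,\log(1/\ep))$, where $H$ bounds the base potential on
a large ball. It uses function values only and needs no warm start. It tolerates
additive and relative errors in the potential, and it extends to mixtures of
heavy-tailed components such as Student's $t$.

The algorithm combines tempering with a walk along differences of earlier
samples. The analysis shows that one unlabeled list of samples preconditions all
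the components at once.
\end{abstract}

\section{Introduction}

Posterior distributions are usually known only up to a normalizing constant, and
they often have several modes. Theory is much further along for one mode than
for several. A log-concave density can be sampled from its values alone, without
any smoothness, in time polynomial in the dimension and in the \emph{logarithm}
of its aspect ratio \cite{LV06}. The logarithm comes from rounding: samples are
used to find coordinates in which the density is well conditioned.

Ge, Lee and Risteski \cite{GLR18} proved a polynomial bound for a class of
multimodal targets, the mixtures of translates of a smooth, strongly log-concave
density. Zhou \cite{Zho25} made the dependence on the accuracy and on the
distance between the modes polylogarithmic. Both bounds are polynomial in the
condition number, and neither applies to a general log-concave base density.
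The usual rounding procedure is of little use here, because the covariance of a
mixture may reflect the positions of the components and not their shape. If the
components have different orientations, there may be no coordinates in which all
of them are well conditioned.

We show that the guarantee known for one log-concave density nevertheless holds
for mixtures of congruent copies of it.

\subsection{Problem statement}

\begin{prb}\label{p:main}
Let $f_0:\R^d\to\R$ be convex. For centers $\mu_j\in\R^d$, orthogonal matrices
$O_j$ and positive weights $w_j$ with sum $1$, put
\begin{equation}\label{e:mix}
 f_j(x)=f_0\big(O_j(x-\mu_j)\big),\qquad
 \tilde f(x)=-\log\sum_{j=1}^m w_je^{-f_j(x)} .
\end{equation}
Given an oracle for the values of a function $f$ that is equal or close to
$\tilde f$, sample from $p\propto e^{-f}$.
\end{prb}

The algorithm is not told $f_0$, $\mu_j$, $O_j$ or $w_j$. In \cite{GLR18} all
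$O_j$ are the identity and $\kappa I\preceq\nabla^2f_0\preceq KI$. The running
time there is $\poly(1/w_{\min},D,d,1/\ep,1/\kappa,K)$, where
$w_{\min}=\min_jw_j\le1/m$ and $D$ bounds the norms of the centers.

\subsection{Our results}

For the base functions considered in \cite{GLR18}, we obtain the following.

\begin{thm}[Smooth case]\label{t:smooth}
Suppose $\kappa I\preceq\nabla^2f_0\preceq KI$, $\nabla f_0(0)=0$,
$\|\mu_j\|\le D$ and $\|f-\tilde f\|_\infty\le\Delta$. Using only values of $f$,
one can sample within total variation distance $\ep$ of $p$ in time
\[
 \poly\Big(d,\ m,\ e^\Delta,\ \log\big(2+\tfrac K\kappa+KD^2\big),\
 \log\tfrac1\ep\Big).
\]
\end{thm}

The Hessian bounds serve only to bound the size of $f_0$.

\begin{thm}[Main; informal version of Theorem~\ref{t:main}]
Let $f_0$ be any finite convex function with minimum $f_0(0)=0$ and bounded
sublevel sets, and suppose $|f-\tilde f|\le\Delta+\alpha\tilde f$ with
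$\alpha\le1/3$. One can sample within distance $\ep$ of $p$ in time
$\poly(d,m,e^{\Delta+\alpha d},\log H,\log(1/\ep))$, where $H$ bounds $f_0$ on a
ball large enough to contain the bulk of all the components.
\end{thm}

For example, $f_0$ may be an arbitrary norm, however skewed. The theorem also
covers Gaussian mixtures whose covariance matrices are different but have the
same eigenvalues. Theorem~\ref{t:heavy} extends it to components with polynomial
tails, which are not log-concave.

Congruence cannot be relaxed in either of the two obvious ways. With
$\Delta=\log2$, exponentially many queries are needed if a component may be
dilated by a constant factor \cite[Theorem F.1]{GLR18}, and also if the $O_j$
may be volume-preserving linear maps (Theorem~\ref{t:lower}). The latter theorem
also shows that $\Omega(m)$ queries are necessary. Finally,
$\Omega(\log(K/\kappa))$ queries are necessary already for $m=1$ and $d=2$
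\cite{CDL23}.

\section{Overview of algorithm}

We restrict the target to a large closed Euclidean ball $B$ and normalize
Lebesgue measure so that $B$ has volume $1$. Densities on $B$ are zero outside
it. The algorithm has two ingredients: a walk that moves within the components,
and tempering, which connects them.

\subsection{Walking along differences of samples}

Given a list $Y=(y_1,\dots,y_N)$ of points and a small $\eta>0$, define a random
increment
\begin{equation}\label{e:step}
 z=s\,(y_i-y_{i'}).
\end{equation}
Here $i,i',s$ are independent, $i$ and $i'$ are uniform in $\{1,\dots,N\}$, and
$s\in[0,1]$ has density proportional to $1/(\eta^2+s)$. The law of $z$ is
symmetric. If $y_i$ and $y_{i'}$ come from the same component, their difference
is suited to the shape of that component. We never determine which pairs these
are. It is enough that they are chosen with inverse polynomial probability.

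\subsubsection{Prior work on walks along lines}

Proposals of this kind are used in adaptive direction sampling \cite{GRG94} and
in differential evolution MCMC \cite{tB06}. Learning the geometry of one
temperature from samples at a higher one is the approach of \cite{LV06} for a
log-concave density, and of \cite{BLNR15} for a bounded perturbation of one.
Relative errors in a convex potential were studied in \cite{MV18}. For walks
along $d$ fixed directions in a convex body, polynomial mixing was proved in
\cite{LV21,NS22,NRS22}. Our Theorem~\ref{t:line} is a related statement for
Metropolis steps. As in \cite{NRS22}, we handle the boundary by working at many
scales.

\subsection{Simulated tempering}

Fix inverse temperatures $0=\beta_0<\dots<\beta_L=1$. Write
\[
 Z(\beta)=\int_Be^{-\beta f},\qquad p_l=e^{-\beta_lf}/Z(\beta_l)\quad\text{on }B .
\]
Simulated tempering \cite{MP92} runs a chain on pairs (level, position). We sum
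out the level, as in umbrella sampling \cite{TV77,MP99}. Given estimates
$\widehat Z_l$ of $Z(\beta_l)$, with $\widehat Z_0=1$, define on $B$
\begin{equation}\label{e:nu}
 \nu_k=\sum_{l=0}^k\frac{e^{-\beta_lf}}{\widehat Z_l},\qquad
 M_k=\int_B\nu_k,\qquad \bar\nu_k=\nu_k/M_k .
\end{equation}
The ball is essential for rotated components. On $\R^d$, the overlap of
$N(0,\Sigma_1/\beta)$ and $N(0,\Sigma_2/\beta)$ does not depend on $\beta$, so
heating does not bring them together. On $B$, every component is uniform at
$\beta=0$.

\subsubsection{Prior work on simulated tempering}

General conditions for rapid mixing of tempering appear in \cite{WSH09}. The
analysis of \cite{GLR18} decomposes the Dirichlet form over mixture components,
and it was carried over to discrete time in \cite{GBZ25}. The closest result to
ours is that of Zhou \cite{Zho25}. For translates of a smooth, strongly
log-concave density, he shows that tempering with random-walk Metropolis steps
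needs $O(d^2\log^2D\log(1/\ep))$ iterations when the other parameters are fixed.
The bound is polynomial in $K/\kappa$ and $1/w_{\min}$. In another direction,
Rudzis \cite{Rud26} treats two isotropic Gaussians with unequal variances and
wells of comparable depth, using a tempering family adapted to the two means.

\subsection{Main algorithm}

We add one level at a time, as in \cite{GLR18}. The samples from one stage give
both the partition function estimate and the directions for the next. The
parameters are set in \eqref{e:ladder} and \eqref{e:param}.

\begin{algorithm}[h]
\caption{Difference walk with target $\nu_k$ and list $Y$}\label{a:walk}
\begin{enumerate}
\item Draw $x$ uniformly from $B$.
\item Repeat $T$ times: with probability $1/2$ do nothing; otherwise draw $z$ as
in \eqref{e:step} and move to $x+z$ with probability
$\min\{1,\nu_k(x+z)/\nu_k(x)\}$.
\item Return $x$.
\end{enumerate}
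\end{algorithm}

\begin{algorithm}[h]
\caption{Main algorithm}\label{a:main}
\begin{enumerate}
\item Let $\widehat Z_0=1$, and let $Y_0$ be a list of $N$ independent uniform
points of $B$.
\item For stages $k=1,\dots,L$: set
\[
 \widehat Z_k=\frac{\sum_{y\in Y_{k-1}}e^{-\beta_kf(y)}/\nu_{k-1}(y)}
                   {\sum_{y\in Y_{k-1}}1/\nu_{k-1}(y)},
\]
and let $Y_k$ list the outputs of $N$ independent runs of
Algorithm~\ref{a:walk} with $\nu_k$ and $Y_{k-1}$.
\item Accept each $y\in Y_L$ independently with probability
$e^{-f(y)}/(\widehat Z_L\nu_L(y))$. Return the first accepted point, or the
center of $B$ if there is none.
\end{enumerate}
\end{algorithm}

\section{Overview of the proof techniques}

\noindent\textbf{Step 1:} Prove a Poincar\'e inequality, with a small additive
error, for a log-concave density and steps along $d$ suitable directions
(Theorem~\ref{t:line}). Its constant is polylogarithmic in the inverse error.

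\medskip\noindent\textbf{Step 2:} Show that a list contains such directions as
soon as it meets every heavy half-space section of a sublevel set
(Lemma~\ref{l:frame}). Adding points cannot destroy this property, so samples
from the other components do no harm.

\medskip\noindent\textbf{Step 3:} Compare $\nu_k$ with a mixture of log-concave
densities, one for each level and component, and combine their Poincar\'e
inequalities (Theorem~\ref{t:mix}). One difficulty is that a component of weight
$\ep$ matters, but will typically not appear among $\poly(\log(1/\ep))$ samples.
However, at a temperature higher by a factor $\log(1/\ep)$ its relative weight
is constant, and its sublevel set is larger by at most that factor. We take its
directions from there (Lemma~\ref{l:comp}).

\medskip\noindent\textbf{Step 4:} Induct on the stages, and check that a
congruent mixture can be restricted to a ball on which the components have
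comparable partition functions (Section~\ref{s:proof}).

\subsection{Comparison to earlier algorithms and proofs}

\begin{center}\small
\begin{tabular}{l|ccc}
 & \cite{GLR18} & \cite{Zho25}, random walk & Theorem~\ref{t:main}\\\hline
base function & smooth, strongly convex & smooth, strongly convex & convex\\
components & translates & translates & congruent\\
condition number & polynomial & polynomial & polylogarithmic\\
weights & $\poly(1/w_{\min})$ & $\poly(1/w_{\min})$ & $\poly(m)$\\
$D$ and $1/\ep$ & polynomial & polylogarithmic & polylogarithmic
\end{tabular}
\end{center}

The comparison and decomposition in Step 3 are adapted from \cite[Sections 6 and
7]{GLR18}. Polynomial dependence on the condition number enters the earlier
proofs through the local chain and through the spacing of the temperatures.
Steps 1 and 2 remove it from the first, and a scaling inequality for convex
functions removes it from the second. Our exponents are large: the dimension
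enters the query bound as $d^{16}$. For well-conditioned translates with
comparable weights, the earlier bounds are smaller.

\section{Theorem statements}

We count oracle calls, real arithmetic, elementary functions and uniform random
numbers at unit cost. Throughout, $0<\ep\le1/2$, and $\lesssim$ hides a
universal constant.

\begin{asm}\label{as:cong}
The function $f_0:\R^d\to[0,\infty)$ is convex, $f_0(0)=0$, and $f_0(x)\ge1$ for
$\|x\|=D$. The functions $f_j,\tilde f$ are given by \eqref{e:mix}, with
$\|\mu_j\|\le D$.
\end{asm}

\begin{thm}[Main theorem]\label{t:main}
Under Assumptions~\ref{as:cong}, let $f$ be a Borel function such that
$|f-c-\tilde f|\le\Delta+\alpha\tilde f$ on $\R^d$, where $c$ is an unknown
constant, $\Delta\ge0$ and $0\le\alpha\le1/3$. Let
\[
 R=16D\big(d+\Delta+\log(m/\ep)\big),\qquad
 H\ge\max\Big\{e,\ \max_{\|x\|\le2R}f_0(x)\Big\}.
\]
Given $m,D,H,\Delta,\alpha,\ep$, Algorithm~\ref{a:main} on
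$B=\{\|x\|\le R\}$ samples within total variation distance $\ep$ of the density
$p\propto e^{-f}$ on $\R^d$, in time
$\poly(d,m,e^{\Delta+\alpha d},\log H,\log(1/\ep))$.
\end{thm}

On the ball, the proof uses congruence only to compare partition functions. We
therefore work under the following weaker assumptions.

\begin{asm}[Balanced mixture]\label{as:bal}
The functions $V_1,\dots,V_m:B\to[0,H]$, where $H\ge e$, are continuous and
convex, and $V_j(\mu_j)=0$ for some $\mu_j\in B$. Moreover:
\begin{enumerate}
\item The integrals $Z_j(\beta)=\int_Be^{-\beta V_j}$ satisfy
$Z_i(\beta)\le\Lambda Z_j(\beta)$ for all $i,j$ and $\beta\in[0,1]$.
\item There are $a_j\ge0$ with $a_1=0$ such that $F=\min_j(V_j+a_j)$ and the
Borel function $f$ satisfy $F\le f-c\le\gamma F+\Delta_0$ on $B$. Here
$c\in\R$, $\gamma\ge1$ and $\Delta_0\ge0$.
\end{enumerate}
Let $A$ be any number with $A\ge m\Lambda\gamma^de^{\Delta_0+1}$.
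\end{asm}

\begin{thm}[Main theorem, balanced version]\label{t:bal}
Under Assumptions~\ref{as:bal}, and given only $B,H,A,\ep$,
Algorithm~\ref{a:main} samples within total variation distance $\ep$ of the
density proportional to $e^{-f}$ on $B$. It makes
\[
 O\Big(A^6d^{16}\log^6H\cdot\log^{10}\frac{Ad\log H}\ep\Big)
\]
queries, with $O(d\log H)$ further operations for each.
\end{thm}

\begin{thm}[Heavy-tailed components]\label{t:heavy}
Under Assumptions~\ref{as:cong}, let $n\ge d+1$, and suppose we can evaluate
\[
 u(x)=\sum_{j=1}^mw_j\big(1+f_j(x)/n\big)^{-n}.
\]
Let $R=7(d+1)^2nD/\ep$, and let $H\ge e$ bound $f_0$ on $\{\|x\|\le2R\}$. Given
$n,D,H,w_{\min},\ep$, one can sample within total variation distance $\ep$ of
the density proportional to $u$ in time
$\poly(d,1/w_{\min},\log H,\log(1/\ep))$, plus $O(d\log H)$ evaluations of a
gamma distribution function.
\end{thm}

Student's $t$ with $r\ge1$ degrees of freedom and scale matrix $\Sigma$ is the
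case $n=d+r$ and $1+f_0(x)/n=(1+x^\top\Sigma^{-1}x/r)^{1/2}$.

\section{A Poincar\'e inequality for steps along lines}\label{s:line}

For bounded Borel $g$ and an integrable $h\ge0$ that vanishes outside $B$, define
\[
 \Gamma_h(g;z)=\int\big(g(x+z)-g(x)\big)^2\min\{h(x),h(x+z)\}\,dx .
\]
This is even in $z$. As a function of $h$ it is monotone, homogeneous of degree
one, and superadditive. For a linear functional $\lambda$ and a convex body $S$,
let $\wid_\lambda(S)$ be the length of the interval $\lambda(S)$.

In this section and the next, $V:B\to[0,\infty)$ is continuous and convex,
$V(\mu)=0$ for some $\mu\in B$, and
\begin{equation}\label{e:qS}
 q\propto e^{-V}\text{ on }B,\qquad S=\{x\in B:V(x)\le4d\}.
\end{equation}
The elementary properties of $q$ that we need are in Lemma~\ref{l:calc}.

\begin{thm}\label{t:line}
Let $v_1,\dots,v_d$ be a basis with dual basis $\lambda_1,\dots,\lambda_d$.
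Suppose $S$ contains a translate of $\sum_i[-1,1]v_i$, and
$\wid_{\lambda_i}(S)\le\rho$ for all $i$. Let $0<\eta\le1/(16d)$ and
$b=\log(1/\eta)$. Then every Borel $g:B\to[0,1]$ satisfies
\[
 \Var_q(g)\lesssim d^3b^3\rho^2\sum_{i=1}^d\int_0^1\Gamma_q(g;sv_i)\,
 \frac{ds}{\eta+s}+d\eta .
\]
\end{thm}

\begin{proof}
The statement is affine invariant. So we may assume that $v_i$ is the standard
basis vector $\mathbf e_i$ and that $[-1,1]^d\subset S$. We use ordinary
Lebesgue measure in these coordinates, and extend $g$ by zero. Note that
$\rho\ge2$.

Let $S'=\{V\le4db\}$. By convexity $S\subset S'\subset\mu+b(S-\mu)$, so $S'$ has
width at most $b\rho$ in each coordinate. By Lemma~\ref{l:calc}(b),
$q(S')\ge1-\eta$. Let $X$ have law $q$ conditioned on $S'$. Independently, let
$U$ have independent coordinates with density
$\varphi(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. For
$\eta\le\theta\le1/(4d)$ define
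\begin{align*}
 X_\theta&=(1-\theta)X+\theta U, &
 G(\theta,x)&=\E\,g\big((1-\theta)x+\theta U\big),\\
 W(\theta,x)&=\Var g\big((1-\theta)x+\theta U\big), &
 \overline W(\theta)&=\E\,W(\theta,X),
\end{align*}
and let $J=\int_\eta^{1/(4d)}\overline W(\theta)\,d\theta/\theta$.

\emph{Bounding $J$.} Given $U=u$, the density of $X_\theta$ at
$y=(1-\theta)x+\theta u$, where $x\in S'$, is
\begin{equation}\label{e:dens}
 \frac{q(x)}{(1-\theta)^dq(S')}\le\frac{e^{6d\theta}}{1-\eta}\,
 q\big(y+\theta(u'-u)\big)\qquad\text{for every }u'\in[-1,1]^d .
\end{equation}
This follows from Lemma~\ref{l:calc}(c) and $(1-\theta)^{-d}\le e^{2d\theta}$.
The factor $e^{6d\theta}/(1-\eta)$ is at most $5$. Let $U_i'$ be an independent
copy of $U_i$, and put $s=\theta(U_i'-U_i)$. Apply \eqref{e:dens} once with
$u'=u$ and once with the $i$th coordinate replaced by $U_i'$. This gives
\[
 \E\big[(g(X_\theta+s\mathbf e_i)-g(X_\theta))^2\mid U,U_i'\big]
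 \le5\,\Gamma_q(g;s\mathbf e_i).
\]
The density of $|s|$ is at most $2/\theta$ and is supported on $[0,2\theta]$. By
the Efron--Stein inequality (Fact~\ref{f:es}), applied for each value of $X$,
\[
 \overline W(\theta)\le\frac5\theta\sum_i\int_0^{2\theta}
 \Gamma_q(g;s\mathbf e_i)\,ds .
\]
Since $\int_{\max\{\eta,s/2\}}^\infty\theta^{-2}\,d\theta\le3/(\eta+s)$, we get
\begin{equation}\label{e:J}
 J\le15\sum_i\int_0^1\Gamma_q(g;s\mathbf e_i)\,\frac{ds}{\eta+s}.
\end{equation}

\emph{Derivatives of $G$.} We have $G(\theta,x)=\int g(y)k(y)\,dy$, where
$k(y)=\theta^{-d}\prod_i\varphi(u_i)$ and $u=(y-(1-\theta)x)/\theta$. Since
$\varphi$ is $C^1$ on $\R$ with compact support, $G$ is $C^1$, and we may
differentiate under the integral. With $\sigma=\varphi'/\varphi$,
\[
 \partial_{x_i}\log k=-\frac{1-\theta}\theta\,\sigma(u_i),\qquad
 \partial_\theta\log k=-\frac1\theta\sum_i\big[1+(u_i-x_i)\sigma(u_i)\big].
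\]
Direct integration gives $\E\sigma(U_i)=0$, $\E U_i\sigma(U_i)=-1$ and
$\E\sigma(U_i)^2=10$. For $x\in S'$ we have $|U_i-x_i|\le b\rho$. So the terms
in square brackets are independent, with mean zero and variance at most
$10b^2\rho^2$. Each directional derivative of $G$ is the covariance of $g$ with
the same derivative of $\log k$. By Cauchy--Schwarz, for $x\in S'$,
\begin{equation}\label{e:der}
 \|\nabla_xG\|^2\le\frac{10}{\theta^2}\,W(\theta,x),\qquad
 |\partial_\theta G|^2\le\frac{10db^2\rho^2}{\theta^2}\,W(\theta,x).
\end{equation}

\emph{Bounding the variance.} By the definition of $J$, there are
$\theta_1\in[\eta,2\eta]$ and $\theta_2\in[\frac1{8d},\frac1{4d}]$ at which
$\overline W\le J/\log2$. The diameter of $S'$ is at most $\sqrt d\,b\rho$.
Fact~\ref{f:pw} and \eqref{e:der} therefore give
\[
 \Var G(\theta_2,X)\lesssim db^2\rho^2\,\theta_2^{-2}\,\overline W(\theta_2)
 \lesssim d^3b^2\rho^2J .
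\]
Cauchy--Schwarz and \eqref{e:der} give
\[
 \E\big(G(\theta_2,X)-G(\theta_1,X)\big)^2
 \le\log\frac{\theta_2}{\theta_1}\int_{\theta_1}^{\theta_2}
 \theta\,\E|\partial_\theta G(\theta,X)|^2\,d\theta\le10db^3\rho^2J .
\]
Hence
$\Var g(X_{\theta_1})=\overline W(\theta_1)+\Var G(\theta_1,X)\lesssim d^3b^3\rho^2J$.

By \eqref{e:dens}, the density of $X_{\theta_1}$ is at most
$e^{12d\eta}q/(1-\eta)$. Its total variation distance from $q$ is thus at most
$1-(1-\eta)e^{-12d\eta}\le13d\eta$. As $g$ takes values in $[0,1]$,
\[
 \Var_q(g)\le\E_q\big(g-\E g(X_{\theta_1})\big)^2
 \le\Var g(X_{\theta_1})+13d\eta .
\]
Now apply \eqref{e:J}.
\end{proof}

\section{Directions from unlabeled samples}

\begin{df}
With $q$ and $S$ as in \eqref{e:qS}, a finite list $Y$ is a \textbf{net} for $V$
if it meets $S\cap E$ for every open half-space $E$ with $q(S\cap E)\ge1/4$.
\end{df}

We extract directions from a net by the standard device of maximizing a
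determinant, as for barycentric spanners \cite{AK04}. This is done only in the
analysis.

\begin{lem}\label{l:frame}
If $Y$ is a net for $V$, then $Y\cap S$ contains affinely independent points
$x_0,\dots,x_d$ such that the dual basis $(\lambda_i)$ of $(x_i-x_0)_{i=1}^d$
satisfies $\wid_{\lambda_i}(S)\le256d$ for all $i$.
\end{lem}

\begin{proof}
Suppose a nonzero linear functional $\lambda$ maps $Y\cap S$ into a bounded
closed interval $I$. The complement of the slab $\{\lambda\in I\}$ consists of
two open half-spaces. Both miss $Y\cap S$, so each meets $S$ in $q$-mass less
than $1/4$. By Lemma~\ref{l:calc}(b),
$q(\lambda\in I)\ge1-\frac1e-\frac12\ge\frac18$. Lemma~\ref{l:calc}(d) then
gives
\begin{equation}\label{e:wid}
 \wid_\lambda(S)\le128d\,|I| .
\end{equation}
Since $S$ has positive volume, it follows that $Y\cap S$ lies in no hyperplane.

Choose $x_0,\dots,x_d\in Y\cap S$ spanning a simplex of maximal volume.
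Replacing $x_i$ by $y$, for $i\ge1$, multiplies the volume by
$|\lambda_i(y-x_0)|$. This number is therefore at most $1$ for all
$y\in Y\cap S$. Apply \eqref{e:wid} with $|I|=2$.
\end{proof}

\section{Tempering for balanced mixtures}\label{s:temp}

We now work under Assumptions~\ref{as:bal}. Adding a constant to $f$ rescales
the estimates $\widehat Z_l$ and leaves $\nu_k$ and the output unchanged. So we
take $c=0$, and then $f\ge0$. The ladder is
\begin{equation}\label{e:ladder}
 L=1+\lceil d\log H\rceil,\qquad\beta_0=0,\qquad
 \beta_l=e^{(l-L)/d}\quad(1\le l\le L).
\end{equation}
Thus $L>d$ and $\beta_1H\le1$. With sufficiently large universal constants
$C_1,C_2,C_3$, set
\begin{equation}\label{e:param}
\begin{aligned}
 N&=\big\lceil C_1AdL\log(AL/\ep)\big\rceil, &
 \eta&=\Big(\frac{\ep}{C_2ANL^4}\Big)^2,\\
 b&=\log(1/\eta), &
 T&=\big\lceil C_3A^3L^2d^7b^7N^2\big\rceil .
\end{aligned}
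\end{equation}
In particular $\eta b\le\sqrt\eta\le1/(16d)$. For a list $Y$ of length $N$ and
$z$ as in \eqref{e:step}, write
\[
 \cE_h(g)=\tfrac12\,\E_z\Gamma_h(g;z).
\]
If $h$ is a probability density, this is the Dirichlet form of the Metropolis
chain for $h$ with increments $z$.

\subsection{An ideal mixture}

Define
\[
 q_{l,j}=\frac{e^{-\beta_lV_j}}{Z_j(\beta_l)},\qquad
 \omega_{l,j}=e^{-\beta_la_j},\qquad
 \tilde\nu_k=\sum_{l=0}^k\sum_{j=1}^m\omega_{l,j}\,q_{l,j},
\]
and let $S_{l,j}=\{x\in B:\beta_lV_j(x)\le4d\}$. The weights $\omega_{l,j}$ are
nonincreasing in $l$, and every $q_{0,j}$ is uniform. For $l\ge1$ we have
\begin{gather}
 Z_j(\beta_{l-1})\le eZ_j(\beta_l),\qquad\text{and hence}\qquad
 q_{l,j}\le e\,q_{l-1,j},\label{e:adj}\\
 \mu_j+e^{-1/d}(S_{l-1,j}-\mu_j)\subset S_{l,j}\subset S_{l-1,j}.\label{e:nest}
\end{gather}
For $l\ge2$ these follow from Lemma~\ref{l:calc}(a) and convexity. For $l=1$
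they follow from $\beta_1V_j\le1$.

\begin{df}
For $1\le k\le L$, stage $k$ is \textbf{good} if
\begin{enumerate}
\item[(G1)] $\widehat Z_l/Z(\beta_l)\in[1/2,2]$ for all $l\le k$, and
\item[(G2)] $Y_{k-1}$ is a net for $\beta_lV_j$ whenever $l\le k-1$ and
$\omega_{l,j}\ge1/e$.
\end{enumerate}
\end{df}

In the rest of this section, $\cE$ is formed from the list $Y_{k-1}$, and $g$
is a Borel function from $B$ to $[0,1]$. We abbreviate $\Var_{q_{l,j}}(g)$ to
$\Var_{l,j}$.

\begin{lem}[Mixing within a component]\label{l:comp}
If (G2) holds, then for all $l\le k$ and all $j$,
\[
 \omega_{l,j}\Var_{l,j}\lesssim d^7b^6N^2\,\omega_{l,j}\,\cE_{q_{l,j}}(g)+d\eta .
\]
\end{lem}

\begin{proof}
This is trivial if $\omega_{l,j}<\eta$, so assume $\beta_la_j\le b$. Let
$t=\lceil d\log b\rceil\ge1$ and $l'=\max\{l-t,0\}$. Then $l'\le k-1$ and
$\beta_{l'}\le\beta_l/b$, so $\omega_{l',j}\ge1/e$. By (G2), we may apply
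Lemma~\ref{l:frame} to $\beta_{l'}V_j$. It gives points
$x_0,\dots,x_d\in Y_{k-1}\cap S_{l',j}$ and functionals $\lambda_i$.

The parallelepiped $x_0+\frac1d\sum_i[0,1](x_i-x_0)$ lies in the convex hull of
these points, and hence in $S_{l',j}$. Contract it toward $\mu_j$ by the factor
$1/(eb)\le e^{-t/d}$. By \eqref{e:nest}, the image lies in $S_{l,j}$. So
$S_{l,j}$ contains a translate of $\sum_i[-1,1]v_i$, where
\[
 v_i=\zeta(x_i-x_0),\qquad\zeta=\frac1{2edb}\ge\eta .
\]
The dual basis is $(\lambda_i/\zeta)$, and $S_{l,j}\subset S_{l',j}$. Thus
Theorem~\ref{t:line} applies to $q_{l,j}$ with $\rho=256d/\zeta\lesssim d^2b$.
Rescaling $s$ and using $\zeta\eta\ge\eta^2$,
\[
 \sum_i\int_0^1\Gamma_{q_{l,j}}(g;sv_i)\frac{ds}{\eta+s}
 \le\sum_i\int_0^1\Gamma_{q_{l,j}}\big(g;s(x_i-x_0)\big)\frac{ds}{\eta^2+s}
 \le6bN^2\cE_{q_{l,j}}(g).
\]
The last step holds because each pair of indices has probability $N^{-2}$ and
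$\int_0^1ds/(\eta^2+s)\le3b$. Multiply by $\omega_{l,j}\le1$ to finish.
\end{proof}

The next lemma is a simple instance of the soft decomposition of
\cite{GLR18}. The projected chain can be avoided here because all components
coincide at level $0$.

\begin{lem}[Decomposition]\label{l:dec}
If (G2) holds and $\bar g=\int_Bg$, then
\[
 \int(g-\bar g)^2\,\tilde\nu_k\lesssim
 L^2d^7b^6N^2\,\cE_{\tilde\nu_k}(g)+mL^3d\eta .
\]
\end{lem}

\begin{proof}
Let $g_{l,j}=\int g\,q_{l,j}$, so that $g_{0,j}=\bar g$. By Jensen's inequality
and \eqref{e:adj},
\[
 (g_{l,j}-g_{l-1,j})^2\le\int(g-g_{l-1,j})^2q_{l,j}\le e\Var_{l-1,j}.
\]
Telescoping and Cauchy--Schwarz give
\[
 \int(g-\bar g)^2q_{l,j}=\Var_{l,j}+(g_{l,j}-g_{0,j})^2
 \le eL\sum_{i=0}^l\Var_{i,j}.
\]
Multiply by $\omega_{l,j}$, use $\omega_{l,j}\le\omega_{i,j}$ for $i\le l$, and
sum:
\[
 \int(g-\bar g)^2\,\tilde\nu_k\le
 eL(L+1)\sum_{i=0}^k\sum_{j=1}^m\omega_{i,j}\Var_{i,j}.
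\]
Now use Lemma~\ref{l:comp} and the superadditivity of $h\mapsto\cE_h(g)$.
\end{proof}

\subsection{Passing to the actual walk}

The following comparison plays the role of \cite[Lemma 7.3]{GLR18}. Tempering
the weights removes the factor $1/w_{\min}$, and a relative error in $f$ only
shifts the ladder.

\begin{lem}\label{l:cmp}
For $1\le l\le L$ we have $Z(\beta_{l-1})\le AZ(\beta_l)$ and
$p_l\le Ap_{l-1}$. If $0\le k\le L$ and (G1) holds for $k$, then
\[
 \frac{\tilde\nu_k}{2A^2}\le\nu_k\le2A\tilde\nu_k,\qquad1\le M_k\le3L,\qquad
 \omega_{l,j}q_{l,j}\le2A\nu_k\quad(l\le k).
\]
\end{lem}

\begin{proof}
Let $\beta\in[0,1]$. Then $e^{-\beta f}\le\sum_je^{-\beta(V_j+a_j)}$ and
$f\le\gamma V_1+\Delta_0$. With Lemma~\ref{l:calc}(a), this gives, for every $j$,
\begin{equation}\label{e:Z}
 e^{-\Delta_0}\gamma^{-d}Z_1(\beta)\le Z(\beta)\le m\Lambda Z_j(\beta).
\end{equation}
Taking $j=1$ and using \eqref{e:adj} gives $Z(\beta_{l-1})\le AZ(\beta_l)$. Since
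$f\ge0$, it follows that $p_l\le Ap_{l-1}$. Also, \eqref{e:Z} implies
$Z_j(\beta)\le AZ(\beta)$, so
\begin{equation}\label{e:up}
 p_l\le A\sum_j\omega_{l,j}q_{l,j}.
\end{equation}

For the other direction, let $r=\lceil d\log\gamma\rceil$ and
$l^*=\max\{l-r,0\}$. Then $\gamma\beta_{l^*}\le\beta_l$, so
$\beta_{l^*}f\le\beta_l(V_j+a_j)+\Delta_0$. By \eqref{e:Z} and \eqref{e:adj},
$Z(\beta_{l^*})\le m\Lambda e^rZ_j(\beta_l)$. As $e^r\le e\gamma^d$, we obtain
\begin{equation}\label{e:down}
 \omega_{l,j}q_{l,j}\le Ap_{l^*}.
\end{equation}
Each value of $l^*$ comes from at most $m(r+1)\le me^r\le A$ pairs $(l,j)$.
Hence $\tilde\nu_k\le A^2\sum_{l\le k}p_l$.

By (G1), $\nu_k$ is within a factor $2$ of $\sum_{l\le k}p_l$. Also $\nu_k\ge1$
on $B$, and $2(L+1)\le3L$. The remaining claims now follow from \eqref{e:up} and
\eqref{e:down}.
\end{proof}

\begin{thm}\label{t:mix}
If stage $k$ is good, the output of Algorithm~\ref{a:walk} with $\nu_k$ and
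$Y_{k-1}$ is within total variation distance $O(AL^3\sqrt\eta)$ of $\bar\nu_k$.
\end{thm}

\begin{proof}
Variances in this proof are under $\bar\nu_k$. By Lemma~\ref{l:cmp},
\[
 \Var(g)\le\frac{2A}{M_k}\int(g-\bar g)^2\tilde\nu_k,\qquad
 \cE_{\tilde\nu_k}(g)\le2A^2M_k\,\cE_{\bar\nu_k}(g).
\]
Combine these with Lemma~\ref{l:dec}, using $m\le A$ and $d\le L$. For every
$g:B\to[0,1]$,
\[
 \Var(g)\le C_*\cE_{\bar\nu_k}(g)+\delta,\qquad\text{where }
 1\le C_*\lesssim A^3L^2d^7b^6N^2,\quad\delta\lesssim A^2L^4\eta .
\]
This is a weak Poincar\'e inequality in the sense of \cite{RW01}, and we use it
in the usual way. The kernel $P$ of the walk is reversible and lazy, so
$0\preceq P\preceq I$ on $L^2(\bar\nu_k)$. Its Dirichlet form is
$\frac12\cE_{\bar\nu_k}$. Since $P^2\preceq P$,
\[
 \Var(Pg)-\delta\le\Var(g)-\tfrac12\cE_{\bar\nu_k}(g)-\delta
 \le\Big(1-\frac1{2C_*}\Big)\big(\Var(g)-\delta\big).
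\]
The operator $P$ preserves the range $[0,1]$, so we may iterate. For $C_3$ large
we have $T\ge2C_*b$, and therefore $\Var(P^Tg)\le\eta+\delta$.

Take $g=1/\nu_k\le1$. The uniform distribution has density $M_kg$ with respect
to $\bar\nu_k$. By reversibility, the output has density $M_kP^Tg$. Its distance
from $\bar\nu_k$ is at most $M_k\sqrt{\eta+\delta}\lesssim AL^3\sqrt\eta$.
\end{proof}

\section{Proof of main theorem}\label{s:proof}

We first check that exact samples from one stage make the next stage good. Note
that (G1) always holds for $k=0$, and that $\bar\nu_0$ is uniform.

\begin{lem}\label{l:next}
Suppose (G1) holds for some $k<L$, and $Y_k$ consists of $N$ independent samples
from $\bar\nu_k$. Then stage $k+1$ is good with probability at least
$1-\ep/(8L)$.
\end{lem}

\begin{proof}
The number $\widehat Z_{k+1}/Z(\beta_{k+1})$ is the ratio of the empirical means
of $p_{k+1}/\bar\nu_k$ and $p_0/\bar\nu_k$ over $Y_k$. Both functions have mean
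$1$ under $\bar\nu_k$. By Lemma~\ref{l:cmp}, both take values in $[0,6AL]$. By
Fact~\ref{f:ch}, both empirical means lie in $[2/3,4/3]$, except with
probability $\ep/(16L)$. This gives (G1) for $k+1$.

Now fix $l\le k$ and $j$ with $\omega_{l,j}\ge1/e$. By Lemma~\ref{l:cmp}, a set
of $q_{l,j}$-mass at least $1/4$ has $\bar\nu_k$-mass at least $1/(24eAL)$. By
Fact~\ref{f:net} and $m\le A$, the list $Y_k$ is a net for $\beta_lV_j$, except
with probability $\ep/(16mL^2)$. There are at most $mL$ such pairs, so a union
bound gives (G2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bal}]
Consider an ideal version of Algorithm~\ref{a:main}, in which each run of
Algorithm~\ref{a:walk} is replaced by an exact sample from $\bar\nu_k$. By
Lemma~\ref{l:next}, all its stages are good, except with probability $\ep/8$.
Its last step is rejection sampling, so an accepted point has law $p_L$ whatever
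the estimates are. If stage $L$ is good, each point is accepted with probability
$Z(1)/(\widehat Z_LM_L)\ge1/(6L)$, and all $N$ are rejected with probability at
most $\ep/8$. The ideal output is thus within $\ep/4$ of $p_L$.

Couple the real and ideal algorithms stage by stage. As long as they agree and
the current stage is good, Theorem~\ref{t:mix} lets us couple each run with
failure probability $O(AL^3\sqrt\eta)$. There are $NL$ runs, so for $C_2$ large
these probabilities add up to at most $\ep/2$. The total error is at most
$\ep/4+\ep/8+\ep/2<\ep$.

There are $LNT\lesssim A^6d^{10}L^6\log^{10}(AL/\ep)$ steps in all. Each needs at
most one query and $O(d+L)$ operations, and $L\lesssim d\log H$.
\end{proof}

It remains to see that congruent mixtures are balanced.

\begin{lem}\label{l:bal}
Under Assumptions~\ref{as:cong}, let $B=\{\|x\|\le R\}$ with $R\ge16dD$. Then
$\int_Be^{-\beta f_i}\le2\int_Be^{-\beta f_j}$ for all $i,j$ and $\beta\ge0$.
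\end{lem}

\begin{proof}
Let $I(r)=\int_{\|y\|\le r}e^{-\beta f_0(y)}dy$. The set $O_j(B-\mu_j)$ lies
between the centered balls of radii $R-D$ and $R+D$. So each of the integrals
lies between $I(R-D)$ and $I(R+D)$. For $s\ge1$ we have $f_0(sy)\ge f_0(y)$, and
hence $I(sr)\le s^dI(r)$. Finally,
$\big(\frac{R+D}{R-D}\big)^d\le\big(1+\frac2{15d}\big)^d\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Order the components so that $w_1$ is the largest weight, and set
\[
 V_j=(1-\alpha)f_j,\qquad a_j=(1-\alpha)\log(w_1/w_j),\qquad F=\min_j(V_j+a_j).
\]
Since $1/m\le w_1\le1$, we have $|\tilde f-F/(1-\alpha)|\le\log m$. Also
$\frac{1+\alpha}{1-\alpha}\le1+3\alpha$. After adding a constant to $f$, it
follows that on all of $\R^d$,
\[
 F\le f\le\gamma F+\Delta_0,\qquad
 \gamma=1+3\alpha\le2,\qquad\Delta_0=2\Delta+3\log m .
\]
By Lemma~\ref{l:bal}, Assumptions~\ref{as:bal} hold on $B$ with $\Lambda=2$ and
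$A=2em^4e^{2\Delta+3\alpha d}$. Apply Theorem~\ref{t:bal} with accuracy $\ep/2$.

It remains to show that $p(B^c)\le\ep/2$. By convexity, $f_0(y)\ge\|y\|/D$ for
$\|y\|\ge D$. So $I=\int_{\R^d}e^{-V_j}$ is finite, and it does not depend on
$j$. Outside $B$ we have $V_j\ge\frac23(R-D)/D\ge R/(2D)$. By
Lemma~\ref{l:calc}(a),
\[
 \int_{B^c}e^{-f}\le e^{-R/(4D)}\sum_j\int_{\R^d}e^{-V_j/2}
 \le m2^de^{-R/(4D)}I,\qquad
 \int_{\R^d}e^{-f}\ge e^{-\Delta_0}2^{-d}I .
\]
Therefore $p(B^c)\le m^4e^{2\Delta}4^de^{-R/(4D)}\le(4/e^4)^d\ep^4\le\ep/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
Absorb $f_0(0)$ into the constant $c$. Apply Theorem~\ref{t:main} with
$\alpha=0$, with $D+\sqrt{2/\kappa}$ in place of $D$, and with $H=e+2KR^2$.
Then $\log H\lesssim\log(2+K/\kappa+KD^2)+\log(2d+\Delta+\log(m/\ep))$.
\end{proof}

\section{Conclusion}

A mixture of congruent log-concave densities can be sampled from function values
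alone, at a cost that is polynomial in the dimension and the number of
components and polylogarithmic in the geometric parameters and the accuracy.

Two questions remain. The first is how far the exponents can be lowered. Much is
lost by using only $d$ of the $N^2$ available directions for each component. The
second is whether $\log H$ can be replaced by $\log(D/r)$, where $r$ is the
inradius of $\{f_0\le1\}$. This would allow base functions of arbitrarily fast
growth.

\appendix

\section{Background}

We use the following known results.

\begin{fact}[\cite{KLS95,Bob99}]\label{f:pw}
If $X$ has a log-concave density on $\R^d$ supported in a set of diameter
$\delta$, and $G$ is $C^1$, then $\Var G(X)\lesssim\delta^2\,\E\|\nabla G(X)\|^2$.
\end{fact}

\begin{fact}[Efron--Stein; see \cite{BLM13}]\label{f:es}
Let $U$ have independent coordinates, and let $U^{(i)}$ be $U$ with its $i$th
coordinate resampled independently. For bounded measurable $h$,
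$\Var h(U)\le\frac12\sum_i\E(h(U^{(i)})-h(U))^2$.
\end{fact}

\begin{fact}[Chernoff bound]\label{f:ch}
The average of $N$ independent variables with values in $[0,M]$ and mean $1$
lies in $[2/3,4/3]$ with probability at least $1-2e^{-N/(27M)}$.
\end{fact}

\begin{fact}[\cite{HW87,BEHW89}]\label{f:net}
Let $S\subset\R^d$ be a Borel set, $P$ a probability measure, and
$\sigma,\delta\in(0,1/2)$. For a universal constant $C$, let
$N\ge C\sigma^{-1}(d\log(1/\sigma)+\log(1/\delta))$. With probability at least
$1-\delta$, a list of $N$ independent samples from $P$ meets $S\cap E$ for every
open half-space $E$ with $P(S\cap E)\ge\sigma$.
\end{fact}

The last fact is the $\ep$-net theorem for the sets $S\cap E$, which form a
class of VC dimension at most $d+1$.

\section{Heavy-tailed densities}

The function $\psi(t)=(1+t/n)^{-n}$ is an average of exponentials, so a density
$\psi(f)$ is an average of tempered densities. Inverting $\psi$ turns the
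mixture weights into a relative error, which Assumptions~\ref{as:bal} allow.

\begin{proof}[Proof of Theorem~\ref{t:heavy}]
\emph{Truncation.} Let $B=\{\|x\|\le R\}$ and $h=6(d+1)^2n/\ep$. Outside $B$,
every $f_j$ exceeds $h$. Let $v(t)$ be the volume of $\{f_0\le t\}$. For
$t\ge nd$, convexity gives
$v(t)\le v(nd)(t/(nd))^d\le v(nd)d^{-d}(1+t/n)^d$. Therefore
\[
 \frac{\int_{f_0>h}\psi(f_0)}{\int\psi(f_0)}
 \le\frac{\int_h^\infty v(t)(1+t/n)^{-n-1}dt}{v(nd)(1+d)^{-n}}
 \le\frac{en}{n-d}\Big(\frac{1+d}{1+h/n}\Big)^{n-d}
 \le\frac{e(d+1)^2n}h\le\frac\ep2 .
\]
So it suffices to sample from $u$ on $B$ with error $\ep/2$.

\emph{A balanced potential.} Put $\gamma=w_{\min}^{-1/n}$, $V_j=f_j/\gamma$,
$F=\min_jV_j$ and $f=n(u^{-1/n}-1)/\gamma$. We can evaluate $f$. From
$w_{\min}\psi(\gamma F)\le u\le\psi(\gamma F)$ we get
\[
 F\le f\le\gamma F+n(1-1/\gamma)\le\gamma F+\log(1/w_{\min}).
\]
By Lemma~\ref{l:bal}, Assumptions~\ref{as:bal} hold with $a_j=0$, $c=0$,
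$\Lambda=2$ and any $A\ge A_0:=2e\,w_{\min}^{-3}$. Run Algorithm~\ref{a:main}
with $A=A_0/w_{\min}$ and accuracy $\ep/2$, changing only its last step.

\emph{The rejection step.} Since $u=\psi(\gamma f)$, we have
$w_{\min}\psi(f)\le u\le\psi(f)$. Let $\xi$ be a gamma variable with shape $n$
and mean $1$, so that $\psi(t)=\E e^{-\xi t}$. Let $\xi_-$ be the largest
$\beta_l$ that is at most $\xi$, and compute
$\Theta=\sum_l\Pr[\xi_-=\beta_l]\,\widehat Z_l$. Then
$u\le\E e^{-\xi_-f}\le\Theta\nu_L$ on $B$. Accept each $y\in Y_L$ with
probability $u(y)/(\Theta\nu_L(y))$.

The median of a gamma variable is below its mean \cite{CR86}, so
$\Pr[\xi\le1]\ge1/2$. The function $Z$ is nonincreasing. By Lemma~\ref{l:cmp},
$Z(\xi_-)\le A_0Z(\xi)$ when $\xi\le1$. If stage $L$ is good, it follows that
\[
 \Theta\le2\,\E Z(\xi_-)\le4\,\E[Z(\xi_-);\,\xi\le1]\le4A_0\,\E Z(\xi)
 =4A_0\int_B\psi(f)\le4A\int_Bu .
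\]
An exact sample from $\bar\nu_L$ is thus accepted with probability
$\int_Bu/(\Theta M_L)\ge1/(12AL)$, and once accepted it has density proportional
to $u$ on $B$. By the choice of $N$, the rest of the proof of
Theorem~\ref{t:bal} applies unchanged.
\end{proof}

\section{Lower bounds}

\begin{thm}\label{t:lower}
Consider randomized algorithms that make at most $Q$ queries to $f$ and sample
within total variation distance $1/4$ of $p\propto e^{-f}$.
\begin{enumerate}
\item[(a)] Let $d$ be even. Suppose the algorithm works whenever $f$ is, up to a
constant, within $\log2$ of the negative log-density of
$\frac12N(0,I)+\frac12N(0,\Sigma)$, where $\det\Sigma=1$ and
$\frac12I\preceq\Sigma\preceq2I$. Then $Q+1\ge\frac3{20}(9/8)^{d/4}$.
\item[(b)] Let $m\ge3$. Suppose the algorithm works in the setting of
Theorem~\ref{t:main} with $d=1$, $f_0(x)=|x|$, $D=m\log m$, $\Delta=\log2$ and
$\alpha=0$. Then $Q+1\ge(m-2)/20$.
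\end{enumerate}
\end{thm}

\begin{proof}
We use the hiding argument of \cite[Appendix F]{GLR18}. Suppose a random
instance $f$ agrees with a fixed function $f_*$ outside a random set $E$.
Suppose also that $p(E)\ge2/5$ always, and that $\Pr[x\in E]\le\delta$ for each
$x$. Run the algorithm on $f_*$. With probability at least $1-(Q+1)\delta$, its
queries and its output avoid $E$, and then the run on $f$ is the same. On the
other hand, the output on $f$ must lie in $E$ with probability at least
$\frac25-\frac14$. Hence $(Q+1)\delta\ge3/20$.

(a) Let $\Pi$ be the orthogonal projection onto a uniformly random subspace of
dimension $d/2$, and let $\Sigma=2\Pi+\frac12(I-\Pi)$. Take $f_*=\|x\|^2/2$ and
$f=\min\{f_*,x^\top\Sigma^{-1}x/2\}$. Then $f=f_*$ outside
\[
 E=\{x\ne0:\|\Pi x\|^2\ge2\|x-\Pi x\|^2\}.
\]
Let $\chi_1,\chi_2$ be independent chi-squared variables with $d/2$ degrees of
freedom. For each $x$,
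\[
 \Pr[x\in E]\le\Pr[\chi_1\ge2\chi_2]\le\E e^{(\chi_1-2\chi_2)/8}=(8/9)^{d/4}.
\]
The integrals of $(2\pi)^{-d/2}e^{-f}$ over $E$ and its complement are
$\Pr[2\chi_1\ge\chi_2]$ and $\Pr[\chi_1<2\chi_2]$. These are equal, so
$p(E)=1/2$.

(b) Let $\mu_j=j\log m$, let $J$ be uniform in $\{2,\dots,m-1\}$, and let
$E=[\mu_{J-1},\mu_{J+1}]$. Take
\[
 e^{-f_*(x)}=\sum_je^{-|x-\mu_j|},\qquad
 e^{-f(x)}=e^{-f_*(x)}+me^{-|x-\mu_J|}\mathbf 1_E(x).
\]
Outside $E$, the quantity $me^{-|x-\mu_J|}$ equals one of the terms
$e^{-|x-\mu_{J\pm1}|}$. So removing the indicator changes $e^{-f}$ by a factor
of at most $2$, and $f$ is an admissible instance. We have
$p(E)\ge(m-1)/(2m-1)\ge2/5$ and $\Pr[x\in E]\le3/(m-2)$.
\end{proof}

\section{Calculations on log-concave distributions}

\begin{lem}\label{l:calc}
Let $V,\mu,q,S$ be as in Section~\ref{s:line}.
\begin{enumerate}
\item[(a)] For $s\ge1$, $\int_Be^{-V}\le s^d\int_Be^{-sV}$. The same holds with
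$\R^d$ in place of $B$ if $V$ is a nonnegative convex function on $\R^d$ with a
zero.
\item[(b)] For $b\ge1$, $q(V>4db)\le e^{-b}$.
\item[(c)] For $x\in B$, $u\in S$ and $\theta\in[0,1]$,
$q((1-\theta)x+\theta u)\ge e^{-4d\theta}q(x)$.
\item[(d)] For a nonzero linear functional $\lambda$ and an interval $I$,
$q(\lambda\in I)\le16d\,|I|/\wid_\lambda(S)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The map $x\mapsto\mu+(x-\mu)/s$ sends the domain into itself and has
Jacobian $s^{-d}$. By convexity, $sV(\mu+(x-\mu)/s)\le V(x)$.

(b) By (a) applied to $V/2$, we have $\E_qe^{V/2}\le2^d$. Markov's inequality
gives the bound $2^de^{-2db}\le e^{-b}$.

(c) By convexity and $V\ge0$, $V((1-\theta)x+\theta u)\le V(x)+4d\theta$.

(d) Let $\theta=1/(4d)$ and $E=\{x\in B:\lambda(x)\in I\}$. For $u\in S$, part
(c) gives
\[
 q\big((1-\theta)E+\theta u\big)\ge(1-\theta)^de^{-1}q(E)\ge q(E)/4 .
\]
Thus $q(\lambda\in(1-\theta)I+\theta t)\ge q(E)/4$ for every $t\in\lambda(S)$. By
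Fubini's theorem, the integral of the left side over all $t\in\R$ is
$(1-\theta)|I|/\theta\le4d|I|$. Hence $\wid_\lambda(S)\,q(E)/4\le4d|I|$.
\end{proof}

\end{document}
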